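# Rank-two counterexamples to norm convergence of Tseng-type self-adaptive algorithms

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Yao, Shahzad and Yao proved that a Tseng-type self-adaptive algorithm converges weakly. We show that norm convergence fails for very simple data. Let $C$ be an acute closed convex cone, such as the nonnegative cone of $L^2$, and let $f$ be any skew linear operator of rank two whose variational inequality on $C$ has only the solution $0$. Then, for all admissible parameters, norm convergence fails from every nonzero starting point in $C$. The kernel $t-s$ on $L^2[0,1]$ is an example. In a separable space, a nonzero pointed cone admits such an operator exactly when its dual cone has empty interior. On the nonnegative cone and on path-flow sets over a finite measure space, weak convergence does improve to $L^p$ convergence for $1\le p<2$ when the operator has finite-dimensional range. A two-path example shows that $p=2$ fails on path-flow sets too.

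*Mathematics Subject Classification.* 47J25, 47H05, 65K15.
*Key words and phrases.* Variational inequality, Tseng-type algorithm, skew operator, convex cone, norm convergence.

## 1. INTRODUCTION

Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and an operator $f:H\to H$, write $Sol(f,C)$ for the set of points $x\in C$ with

$$\langle f(x),y-x\rangle\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Korpelevich's extragradient method [12] solves monotone Lipschitz problems of this form with two projections per step, and Tseng's method [16] with one. Yao, Shahzad and Yao [18] studied the following relaxed, self-adaptive form of Tseng's method; see also [7]. Fix $\alpha\in(0,1]$, $\delta\in(0,1)$, $\tau_0>0$ and $u_0\in C$, and put

$$\begin{cases}w_n=proj_C[u_n-\tau_nf(u_n)],\\ u_{n+1}=(1-\alpha)u_n+\alpha w_n+\alpha\tau_n[f(u_n)-f(w_n)],\\ \tau_{n+1}=\min\Big\{\tau_n,\dfrac{\delta\|w_n-u_n\|}{\|f(w_n)-f(u_n)\|}\Big\},\end{cases}\tag{1.2}$$

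with $\tau_{n+1}=\tau_n$ if the denominator vanishes. This is Algorithm 3.2 of [18], and also their Algorithm 3.1 with the identity as the pseudocontraction. They prove weak convergence and apply the method to dynamic user equilibria, where $C$ consists of nonnegative $L^2$ functions with prescribed integrals. Norm convergence for that application is obtained in [8] by modifying the algorithm.

It is known that weakly convergent methods need not converge in norm. Early examples are due to Genel and Lindenstrauss [9] and Baillon [1]. Güler [10] gave one for the proximal point method, answering a question of Rockafellar [15]. Hundal [11] constructed a cone and a hyperplane for which alternating projections do not converge in norm, and further examples of this kind appear in [3, 4, 5]. In these works the set, function or mapping is built for the purpose.

For the nonnegative cone there are positive results. Bauschke and Borwein [2] proved norm convergence of alternating projections between this cone and a hyperplane that meets it. The same holds in finite codimension if no nonzero normal vector is nonnegative. Borwein, Sims and Tam [6] extended both results to the Douglas–Rachford method.

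Can the conclusion of [18] therefore be strengthened when the feasible set is a standard one and the operator has finite rank?

We show that it can be strengthened to $L^p$ convergence for $p<2$, on the nonnegative cone and on path-flow sets over a finite measure space (Theorem 3.3), but not to $p=2$. On $L^2_+[0,1]$, norm convergence fails from every nonzero starting point for

$$f_0(h)(t)=\int_0^1(t-s)h(s)\,ds.\tag{1.3}$$

More generally, on any acute cone it fails from every nonzero starting point for every skew operator of rank two with a unique solution (Theorem 3.1). The same is true of the proximal point and extragradient methods with constant admissible stepsizes. We know of no earlier published counterexample with a finite-rank operator on the nonnegative cone, or of one that applies to a prescribed class of cones and all nonzero starting points. The conjecture of [2] on alternating projections in arbitrary finite codimension concerns self-adjoint operators, and we do not address it.

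The idea is as follows. A skew operator reduces the norm of the iterates only through discretization error. In rank two, this error is bounded by an angle swept in the range of the operator, and the cone keeps that angle at most $\pi$.

## 2. PRELIMINARIES

All cones below are closed and convex. The dual of a cone $C$ is $C^*=\{y:\langle y,z\rangle\ge0\ \forall z\in C\}$. We call $C$

- *pointed* if $C\cap(-C)=\{0\}$;
- *acute* if $C\subset C^*$.

Acute cones are pointed. The cones $L^2_+$ and $\ell^2_+$ are acute, as is the cone of positive semidefinite Hilbert–Schmidt operators. For every cone $C$ and $x\in H$,

$$proj_C[x]-x\in C^*,\qquad\langle proj_C[x]-x,\ proj_C[x]\rangle=0.\tag{2.4}$$

A bounded linear operator $f$ is *skew* if $\langle f(x),x\rangle=0$ for all $x$. For a skew operator and a cone,

$$Sol(f,C)=\{x\in C:f(x)\in C^*\}.\tag{2.5}$$

An operator $f$ is *pseudomonotone* if $\langle f(x),y-x\rangle\ge0$ implies $\langle f(y),y-x\rangle\ge0$. It has *property (F)* if $x_n\rightharpoonup x$ and $\liminf\|f(x_n)\|=0$ imply $f(x)=0$. Continuous monotone affine operators have both properties.

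**Lemma 2.1** ([18, Corollary 3.1, Remark 3.3, and (r3) in the proof of Theorem 3.1]). *Let $f$ be Lipschitz continuous and pseudomonotone with property (F), and let $Sol(f,C)\ne\emptyset$. Then in (1.2) the stepsizes decrease to some $\tau^\dagger>0$, $\|u_n-w_n\|\to0$, and $\{u_n\}$ converges weakly to a point of $Sol(f,C)$.*

**Lemma 2.2.** *Let $C$ be a pointed cone and $f$ a skew operator of rank two with $Sol(f,C)=\{0\}$. Put $\kappa=\|f\|$. The range of $f$ has an orthonormal basis $e_1,e_2$ such that $Ax=(\langle e_1,x\rangle,\langle e_2,x\rangle)$ is nonzero, with polar angle $\theta(x)\in[0,\pi]$, for each $x\in C\setminus\{0\}$, and*

$$\langle f(x),z\rangle=\kappa|Ax||Az|\sin(\theta(x)-\theta(z)),\qquad x,z\in C\setminus\{0\}.\tag{2.6}$$

*Proof.* Let $E$ be the range of $f$, so that $\ker f=E^\perp$. By (2.5), $C\cap E^\perp=\{0\}$. Suppose that $C$ projected onto all of $E$. Then two nonzero points $x,y\in C$ would have opposite projections. This gives $x+y=0$, contrary to pointedness. The projection of $C$ is thus a proper convex cone in the plane $E$, and so lies in a closed half-plane. Take for $e_2$ its inner unit normal. Choose the sign of $e_1$ so that $f(x)=\kappa(\langle e_2,x\rangle e_1-\langle e_1,x\rangle e_2)$. This yields (2.6). □

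In particular, for $x,z\in C$,

$$\langle f(x),z\rangle>0\ \Longrightarrow\ \theta(x)>\theta(z)\ \text{ and }\ \langle f(x),z\rangle\le\kappa\|x\|\|z\|(\theta(x)-\theta(z)).\tag{2.7}$$

We write $\theta^*=\sup\{\theta(x):x\in C\setminus\{0\}\}$.

## 3. MAIN RESULTS

We begin with the properties of (1.2) that the lower bound uses. Put $d_n=w_n-u_n$.

**Lemma 3.1.** *Let $C$ be a cone and $f$ a skew operator. Put $\kappa=\|f\|$, $\beta=\tau_0\kappa$ and $\lambda_n=\alpha\tau_n$. For the sequences (1.2) there are $c\in(0,1]$, $B\ge1$ and $N_0$ such that*

$$w_n\in C,\qquad u_{n+1}-u_n+\lambda_nf(w_n)\in C^*\qquad(n\ge0),\tag{3.8}$$

$$\|u_{n+1}\|^2\le\|u_n\|^2-c\|d_n\|^2\qquad(n\ge N_0),\tag{3.9}$$

$$\|w_n\|\le B\|u_n\|,\qquad \operatorname{dist}(f(w_n),C^*)\le B\|d_n\|\qquad(n\ge0).\tag{3.10}$$

*If $\beta<1$, one can take $N_0=0$ and $c=\alpha(1-\beta^2)$. In all cases $\langle u_0,w_0\rangle\ge\|u_0\|^2$ and $\sup_n\|w_n\|\le M_0\|u_0\|$, where $M_0$ depends only on $\beta$ and $\delta$.*

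*Proof.* By (2.4), $\nu_n=d_n+\tau_nf(u_n)$ lies in $C^*$ and is orthogonal to $w_n$. The vector in (3.8) equals $\alpha\nu_n$, which proves (3.8). Pairing $\nu_0$ with $u_0\in C$ gives $\langle u_0,w_0\rangle\ge\|u_0\|^2$. Next,

$$\|w_n\|\le\|u_n-\tau_nf(u_n)\|\le\sqrt{1+\beta^2}\,\|u_n\|,\tag{3.11}$$

and $\|f(w_n)-\nu_n/\tau_n\|\le(\kappa+1/\tau^\dagger)\|d_n\|$. This proves (3.10).

Since $\nu_n$ and $f(w_n)$ are orthogonal to $w_n$, so is $u_{n+1}-u_n$. Also $w_n-u_{n+1}=(1-\alpha)d_n+\alpha\tau_nf(d_n)$, an orthogonal sum. Hence

$$\begin{aligned}\|u_n\|^2-\|u_{n+1}\|^2&=\|d_n\|^2-\|w_n-u_{n+1}\|^2\\&=\alpha(2-\alpha)\|d_n\|^2-\alpha^2\tau_n^2\|f(d_n)\|^2\\&\ge\alpha\big(\|d_n\|^2-\tau_n^2\|f(d_n)\|^2\big).\end{aligned}\tag{3.12}$$

The stepsize rule gives $\tau_n\|f(d_n)\|\le\delta(\tau_n/\tau_{n+1})\|d_n\|$, and $\tau_n/\tau_{n+1}\to1$. So (3.9) holds. The assertion for $\beta<1$ follows directly from (3.12).

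By (3.12), the norm can increase only when $\tau_n\|f(d_n)\|>\|d_n\|$. At such a step $\tau_n\kappa>1$ and $\tau_{n+1}<\delta\tau_n$, so the number of these steps is bounded in terms of $\beta$ and $\delta$. At every step,

$$\|u_{n+1}\|\le\|w_n\|+(1+\beta)\|d_n\|\le(1+\beta)(3+\beta)\|u_n\|.$$

Together with (3.11), this gives $M_0$. □

The next lemma is the main estimate. It starts from the test-point inequality familiar from ergodic analyses such as [14]. The angles of the points $w_n$ need not be monotone, so we use a moving test point whose angle is.

**Lemma 3.2.** *Let $C$ and $f$ be as in Lemma 2.2. Suppose that sequences $\{u_n\}$, $\{w_n\}$ satisfy (3.8) and (3.9) for $n\ge N$, with $0<\lambda_n\le\lambda$. Let $z\in C\setminus\{0\}$, and let $R$ bound $\|z\|$ and all $\|w_n\|$ with $n\ge N$. Then for $n\ge N$,*

$$\|u_n\|^2\ge\|u_N\|^2-2\|u_N-z\|^2-\frac{8\lambda\kappa R^2}{c}\,(\theta^*-\theta(z)).\tag{3.13}$$

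*Proof.* Put $D_n=\|u_n\|^2-\|u_{n+1}\|^2$. By (3.8),

$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2-D_n+2\lambda_n\langle f(w_n),y\rangle\qquad(y\in C).\tag{3.14}$$

Let $\gamma=c/2$ and $z_N=z$, and define

$$z_{n+1}=\begin{cases}z_n,&\text{if }\langle f(w_n),z_n\rangle\le0,\\(1-\gamma)z_n+\gamma w_n,&\text{otherwise.}\end{cases}$$

Then $z_n\in C\setminus\{0\}$ and $\|z_n\|\le R$. We claim that

$$\|u_{n+1}-z_{n+1}\|^2\le\|u_n-z_n\|^2-\frac{D_n}2+\frac{4\lambda\kappa R^2}{c}\big(\theta(z_{n+1})-\theta(z_n)\big).\tag{3.15}$$

Case 1. $\langle f(w_n),z_n\rangle\le0$. Take $y=z_n$ in (3.14) and use $D_n\ge0$.

Case 2. $\langle f(w_n),z_n\rangle>0$. Skewness gives $\langle f(z_{n+1}),z_n\rangle=\gamma\langle f(w_n),z_n\rangle>0$. By (2.7),

$$\langle f(w_n),z_n\rangle\le\frac{\kappa R^2}{\gamma}\big(\theta(z_{n+1})-\theta(z_n)\big).$$

Apply (3.14) with $y=z_n$ and with $y=w_n$. Convexity of the squared norm gives

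$$\|u_{n+1}-z_{n+1}\|^2\le(1-\gamma)\|u_n-z_n\|^2+\gamma\|d_n\|^2-D_n+2\lambda\langle f(w_n),z_n\rangle.$$

Since $\gamma\|d_n\|^2\le D_n/2$ by (3.9), the claim follows.

Summing (3.15) from $N$ to $n-1$ and using $\theta(z_n)\le\theta^*$ proves (3.13). □

**Theorem 3.1.** *Let $C$ be a pointed cone and $f$ a skew operator of rank two with $Sol(f,C)=\{0\}$. Let $u_0\in C\setminus\{0\}$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. The sequence (1.2) converges weakly to $0$, and the following hold.*

(i) *If $\tau_0\|f\|<1/26$, then $\|u_n\|^2\ge(1-26\tau_0\|f\|)\|u_0\|^2$ for all $n$.*

(ii) *If $C$ is acute, then $\lim_n\|u_n\|>0$ for every $\tau_0>0$.*

*Proof.* Weak convergence follows from Lemma 2.1.

(i) Apply Lemma 3.2 with $N=0$, $z=u_0$, $\lambda=\alpha\tau_0$ and $c=\alpha(1-\beta^2)$. By (3.9) and (3.11), we may take $R^2=(1+\beta^2)\|u_0\|^2$. The last term of (3.13) is then at most

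$$8\pi\beta\,\frac{1+\beta^2}{1-\beta^2}\,\|u_0\|^2\le26\beta\|u_0\|^2.$$

(ii) We use only (3.8)–(3.10), a bound $0<\lambda_n\le\lambda$, and $\langle u_0,w_0\rangle>0$.

First we exclude geometric decay. Put $W_n=\sum_{k<n}\lambda_kw_k\in C$. Summing (3.8) gives $u_n-u_0+f(W_n)\in C^*$. Pair this with $W_n$ and use acuteness:

$$\langle u_n,W_n\rangle\ge\langle u_0,W_n\rangle\ge\lambda_0\langle u_0,w_0\rangle>0\qquad(n\ge1).\tag{3.16}$$

In particular, no $u_n$ vanishes. Suppose that $\|d_n\|\ge\varepsilon\|u_n\|$ for some $\varepsilon>0$ and all large $n$. Then $u_n\to0$ geometrically by (3.9), and $\{W_n\}$ is bounded by (3.10). This contradicts (3.16). So there is a subsequence $n_i\ge N_0$ with $\|d_{n_i}\|/\|u_{n_i}\|\to0$.

Put $x_i=w_{n_i}/\|u_{n_i}\|\in C$. By (3.10), this sequence is bounded and $\operatorname{dist}(f(x_i),C^*)\to0$. Each weak cluster point is therefore a solution, by (2.5). Hence $x_i\rightharpoonup0$ and $Ax_i\to0$.

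Choose a unit vector $y\in C$ with

$$\frac{8\lambda\kappa(B+1)^2}{c}\,(\theta^*-\theta(y))<\frac14,$$

and set $z^{(i)}=\|u_{n_i}\|(x_i+y/4)$. Then

$$\theta(z^{(i)})\to\theta(y),\qquad\frac{\|u_{n_i}-z^{(i)}\|}{\|u_{n_i}\|}\to\frac14.$$

Apply Lemma 3.2 with $N=n_i$, $z=z^{(i)}$ and $R=(B+1)\|u_{n_i}\|$. For a sufficiently large fixed $i$, it gives $\|u_n\|^2\ge\frac12\|u_{n_i}\|^2>0$ for all $n\ge n_i$. The limit of the norms exists by (3.9). □

**Example 3.1.** Let $C=L^2_+[0,1]$ and let $f_0$ be given by (1.3). This operator is skew and has rank two. If $h\ge0$ and $f_0(h)\ge0$, then letting $t\to0$ gives $\int_0^1sh(s)\,ds\le0$, so $h=0$. Thus Theorem 3.1(ii) applies. Whatever the parameters, (1.2) converges in norm only if it starts at the solution.

**Remark 3.1.** The corresponding flow $\partial_\sigma h\in-f_0(h)-N_C(h)$, where $N_C$ is the normal cone, shows what happens. Substitution verifies the solution

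$$h(\sigma,t)=(q-q^3t)^+,\qquad q=(1+2\sigma/3)^{1/4}.$$

This triangle grows taller and narrower, while its squared norm stays equal to $1/3$.

The proximal point and extragradient methods also converge weakly for these problems [15, 17], and they fail in the same way.

**Corollary 3.1.** *Let $C$, $f$ and $u_0$ be as in Theorem 3.1, and put $\kappa=\|f\|$.*

(i) *For every $\tau>0$, the proximal point iterates $u_{n+1}=(I+\tau(f+N_C))^{-1}u_n$ satisfy $\|u_n\|\ge e^{-\pi\tau\kappa/2}\|u_0\|$.*

(ii) *If $C$ is acute and $0<\tau\kappa<1$, the extragradient iterates $w_n=proj_C[u_n-\tau f(u_n)]$, $u_{n+1}=proj_C[u_n-\tau f(w_n)]$ satisfy $\lim_n\|u_n\|>0$.*

*Proof.* (i) The vector $u_{n+1}-u_n+\tau f(u_{n+1})$ lies in $C^*$ and is orthogonal to $u_{n+1}$. Pairing it with $u_{n+1}$ and with $u_n$ gives

$$\|u_n-u_{n+1}\|^2=\|u_n\|^2-\|u_{n+1}\|^2\le\tau\langle f(u_{n+1}),u_n\rangle.$$

If $u_n\ne0$, it is not a solution, so the left side is positive and $u_{n+1}\ne0$. With $q=\|u_n\|/\|u_{n+1}\|\ge1$, (2.7) yields

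$$2\log q\le q-q^{-1}\le\tau\kappa\big(\theta(u_{n+1})-\theta(u_n)\big).$$

Now sum over $n$.

(ii) Condition (3.8) holds with $\lambda_n=\tau$, by (2.4). Condition (3.9), with $c=1-\tau^2\kappa^2$, is the standard extragradient inequality [12] at the solution $0$. Condition (3.10) and $\langle u_0,w_0\rangle>0$ follow as in Lemma 3.1. So the proof of Theorem 3.1(ii) applies. □

We next identify the cones to which Theorem 3.1 can be applied.

**Theorem 3.2.** *For a pointed cone $C\ne\{0\}$ in a separable Hilbert space, the following are equivalent.*

(a) *$C^*$ has empty interior.*

(b) *Some skew operator $f$ of rank two has $Sol(f,C)=\{0\}$.*

(c) *For some $f$ as in Lemma 2.1 with $Sol(f,C)=\{0\}$, some sequence (1.2) fails to converge in norm.*

*If (a) holds and $\langle a,z\rangle>0$ for all $z\in C\setminus\{0\}$, then $f=\langle b,\cdot\rangle a-\langle a,\cdot\rangle b$ satisfies (b) for all $b$ in a dense $G_\delta$ subset of $H$.*

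*Proof.* Assume (a). A vector $a$ as in the last assertion exists. Indeed, take $a=\sum2^{-k}a_k$, where $\{a_k\}$ is dense in the intersection of $C^*$ with the unit ball. If $z\in C$ and $\langle a,z\rangle=0$, then $z\perp C^*$. Hence $\pm z\in C^{**}=C$, and $z=0$.

By Baire's theorem, the complement of $\bigcup_{m\ge1}(ma-C^*)$ is a dense $G_\delta$ set. Let $b$ belong to it. Then $b$ is not a multiple of $a$, so $f$ has rank two. If $z$ were a nonzero solution, dividing $f(z)\in C^*$ by $\langle a,z\rangle$ would give $sa-b\in C^*$ for some real $s$. Then $ma-b\in C^*$ for all $m\ge s$, a contradiction. This proves (b) and the last assertion.

Theorem 3.1(i) shows that (b) implies (c).

Finally, suppose that $C^*$ contains the closed ball with centre $a$ and radius $\varepsilon>0$. Then $\varepsilon\|w\|\le\langle a,w\rangle$ on $C$. If $Sol(f,C)=\{0\}$, Lemma 2.1 gives $w_n\rightharpoonup0$. Hence $w_n\to0$ and $u_n\to0$ in norm, so (c) fails. □

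We turn to the improvement of Lemma 2.1 that remains possible. Let $(\Omega,\mu)$ be a finite measure space and $H=L^2(\mu)$. The next proof refines the recession argument of [2] and [6, Lemma 3.6], using a running-maximum representation of Lindley's type [13].

**Lemma 3.3.** *Let $V\subset L^2(\mu)$ be a finite-dimensional subspace, $u_0\in V$ and $\alpha\in(0,1]$. Let $\{\xi_n\}$ and $\{\varphi_n\}$ be bounded sequences in $V$, and let*

$$u_{n+1}=u_n+\alpha(\xi_n-u_n)^++\varphi_n.\tag{3.17}$$

*If $u_n\rightharpoonup u^*$, then $u_n\to u^*$ in measure. The convergence is in norm if, in addition, $\operatorname{span}\{\varphi_n\}$ contains no nonzero nonnegative function, or $\varphi_n\le0$ for all $n$.*

*Proof.* Let the components of $e:\Omega\to\mathbb R^\ell$ be an orthonormal basis of $V$, and put $\rho=|e|\in L^2$. Then $|v|\le\|v\|\rho$ for $v\in V$. Define

$$\mathcal K_R=\{G\circ e:\ G:\mathbb R^\ell\to\mathbb R\text{ is }R\text{-Lipschitz},\ G(0)=0\}.$$

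This set contains the ball of radius $R$ in $V$ and is closed under finite maxima and convex combinations. It is compact in $L^2$, by the Arzelà–Ascoli and dominated convergence theorems.

Let $M$ bound $\|\xi_n\|$ and $\|\varphi_n\|$, and put $L=\max\{\|u_0\|,2M/\alpha\}$. Since $u_{j+1}\ge(1-\alpha)u_j-2M\rho$, induction gives $u_j\ge-L\rho$.

Put $\Phi_n=\sum_{j<n}\varphi_j$. For fixed $n$, set $v_j=u_j+\Phi_n-\Phi_j$ and $\zeta_j=\xi_j+\Phi_n-\Phi_j$. Then (3.17) becomes

$$v_{j+1}=\max\{v_j,\ (1-\alpha)v_j+\alpha\zeta_j\}.$$

At each point of $\Omega$, let $T_{k,n}:\mathbb R\to\mathbb R$ be the composition of these steps for $k\le j<n$. It is convex and nondecreasing, and

$$u_n=T_{k,n}(u_k+\Phi_n-\Phi_k),\qquad T_{k,n}(x)\le\max\{x,\zeta_k,\dots,\zeta_{n-1}\}.\tag{3.18}$$

From $v_j\le v_n$ and the lower bound on the iterates, we obtain

$$\Phi_n-\Phi_j\le u_n-u_j\quad(j\le n),\qquad T_{k,n}(0)\le u_n+(L+M)\rho.\tag{3.19}$$

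We prove convergence in measure by induction on $\dim V$, the case $V=\{0\}$ being trivial.

Case 1. $\{\Phi_n\}$ is bounded. By (3.18) with $k=0$, all $u_n$ lie in a single $\mathcal K_R$. Hence $u_n\to u^*$ in norm.

Case 2. $\{\Phi_n\}$ is unbounded. Then $m_n=\max_{k<n}\|\Phi_n-\Phi_k\|\to\infty$. Let $\chi(x)=\max\{-1,\min\{1,x\}\}$ and

$$s_n(R)=\sup\big\{|\langle u_n-u^*,\chi(g-u^*)\psi\rangle|:\ g\in\mathcal K_{R+2M},\ \psi\in V,\ \|\psi\|=1\big\}.$$

For fixed $R$ the test functions form a compact set, so $s_n(R)\to0$. Choose $R_n\to\infty$ so slowly that $s_n(R_n)\to0$ and $R_n<m_n$ for large $n$. Let $k=k(n)<n$ be the largest index with $\|\Phi_n-\Phi_k\|>R_n$. Write

$$\Phi_k-\Phi_n=r_n\psi_n,\qquad\|\psi_n\|=1,\qquad R_n<r_n\le R_n+M.$$

Then $g_n=T_{k,n}(-r_n\psi_n)$ belongs to $\mathcal K_{R_n+2M}$.

Given any subsequence, pass to a further one along which $\psi_n\to\psi$ and $u_{k(n)}/r_n\to0$, both in norm and almost everywhere. Then $\|\psi\|=1$, and $\psi\ge0$ by (3.19).

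The arguments of $T_{k,n}$ that give $u_n$ and $g_n$ differ by $|u_k|$. The larger one is $x'=u_k^+-r_n\psi_n$, and $T_{k,n}(x')\ge u_n$. Where $x'<0$, convexity bounds the slope between the two arguments by the slope of the chord over $[x',0]$. There (3.19) gives

$$|u_n-g_n|\le\frac{(L+M)\rho\,|u_k|}{r_n\psi_n-u_k^+}.$$

Thus $u_n-g_n\to0$ almost everywhere on $\{\psi>0\}$. By dominated convergence, $[\chi(u_n-u^*)-\chi(g_n-u^*)]\psi\to0$ in $L^2$. Since $s_n(R_n)\to0$, it follows that

$$\int(u_n-u^*)\,\chi(u_n-u^*)\,\psi\,d\mu\to0.$$

So the subsequence converges to $u^*$ in measure on $\{\psi>0\}$. The restriction of $V$ to $\{\psi=0\}$ has smaller dimension, and the induction hypothesis applies on that set. As the first subsequence was arbitrary, the whole sequence converges in measure.

For the last assertion, note that $\psi\in\operatorname{span}\{\varphi_n\}$. If this span contains no nonzero nonnegative function, only Case 1 can occur. If all $\varphi_n\le0$, then $\zeta_j\le\xi_j$, so (3.18) with $k=0$ gives $|u_n|\le L\rho$. Dominated convergence then applies. □

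A *path-flow set* is a set

$$\Lambda=\Big\{h\in L^2_+(\mu):\int_{\Omega_i}h\,d\mu=Q_i,\ i=1,\dots,m\Big\},$$

where $\Omega_1,\dots,\Omega_m$ is a partition of $\Omega$ into sets of positive measure and all $Q_i>0$.

**Theorem 3.3.** *Let $\mu$ be finite, and let $C$ be $L^2_+(\mu)$ or a path-flow set. Assume the hypotheses of Lemma 2.1, and that $E=\operatorname{span}f(H)$ is finite-dimensional.*

(i) *Every sequence (1.2) converges to a solution in $L^p(\mu)$ for all $1\le p<2$.*

(ii) *If $C=L^2_+(\mu)$, the convergence also holds in $L^2(\mu)$ when $E\cap C=\{0\}$, and when $f$ is linear, monotone and of rank one.*

*Proof.* The projection has the form $w_n=(u_n-\tau_nf(u_n)-y_n)^+$. Here $y_n=0$ for the cone, and $y_n$ is constant on each $\Omega_i$ for a path-flow set. In the latter case $y_n=u_n-w_n-\tau_nf(u_n)$ on $\{w_n>0\}$, and by the Cauchy–Schwarz inequality,

$$\mu(\Omega_i\cap\{w_n>0\})\ge Q_i^2/\|w_n\|^2.$$

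Since $\{u_n\}$ and $\{w_n\}$ are bounded, so is $\{y_n\}$.

Now (1.2) has the form (3.17), with

$$\xi_n=\tau_nf(u_n)+y_n,\qquad\varphi_n=-\alpha(\tau_nf(w_n)+y_n),$$

and with $V$ spanned by $E$, $u_0$ and the indicators of the $\Omega_i$. Lemmas 2.1 and 3.3 give convergence in measure. Together with boundedness in $L^2$, this proves (i).

For the cone we have $\varphi_n\in E$, so Lemma 3.3 settles the first case of (ii). A monotone linear operator of rank one has the form $\langle a,\cdot\rangle a$. If $a$ changes sign, the first case applies. Otherwise all $\varphi_n\le0$, and Lemma 3.3 applies again. □

Thus, in Example 3.1, neither the exponent $2$ nor the rank of the monotone linear operator can be lowered. We also obtain an exact criterion, which covers all real-analytic skew kernels of rank two on $[0,1]^2$.

**Corollary 3.2.** *Let $\mu$ be finite and $C=L^2_+(\mu)$. Let $f$ be skew of rank two, and suppose that every nonzero function in its range $E$ is nonzero almost everywhere. If $E\cap C=\{0\}$, every sequence (1.2) converges in norm. Otherwise no sequence (1.2) with $u_0\ne0$ does.*

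*Proof.* The first assertion is Theorem 3.3(ii). For the second, take a nonzero $a\in E\cap C$, so that $a>0$ almost everywhere. Let $z$ be a solution. If $f(z)\ne0$, then $f(z)>0$ almost everywhere, and $\langle f(z),z\rangle=0$ forces $z=0$. If $f(z)=0$, then $\langle a,z\rangle=0$, and again $z=0$. Theorem 3.1(ii) now applies. □

## 4. APPLICATION TO COMPUTING DYNAMIC USER EQUILIBRIA

Algorithm 4.1 of [18] is (1.2) on a path-flow set, with an effective delay operator $\Psi$ in place of $f$. Consider one origin–destination pair with unit demand, two paths, and time horizon $[0,1]$. Thus $H=L^2[0,1]\times L^2[0,1]$ and

$$\Lambda=\Big\{(x,y):x,y\ge0,\ \int_0^1(x+y)\,dt=1\Big\}.$$

Let $\Psi(x,y)=(2+f_0(x),\,2)$. This operator is affine, monotone and Lipschitz continuous, and on $\Lambda$ all delays lie between $1$ and $3$. As in Example 3.1, the equilibria are exactly the points $(0,y)\in\Lambda$. The example tests the hypotheses of [18]; we do not claim that it comes from a physical network loading model.

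**Theorem 4.1.** *For all $\alpha\in(0,1]$, $\delta\in(0,1)$ and $\tau_0>0$ there is $M>0$ with the following property. Start (1.2) for $(\Psi,\Lambda)$ at any $(x_0,y_0)\in\Lambda$ with*

$$0<M\|x_0\|\le\operatorname*{ess\,inf}y_0.$$

*Then the iterates converge to the equilibrium $h^*=(0,\ y_0+\int x_0)$ weakly in $L^2$ and strongly in $L^p$ for $1\le p<2$. They do not converge strongly in $L^2$.*

*Proof.* Identify real numbers with constant functions, and put

$$K=\Big\{\Big(x,-\int x\Big):x\in L^2_+\Big\},\qquad f(x,y)=(f_0(x),0).$$

The cone $K$ is acute, $f$ is skew of rank two, and $Sol(f,K)=\{0\}$ as in Example 3.1. Let $u_n,w_n,\tau_n$ be generated by (1.2) for $(f,K)$ from $u_0=(x_0,-\int x_0)$. By Theorem 3.1(ii), $u_n\rightharpoonup0$ and $\lim\|u_n\|>0$. We show that the iterates for $(\Psi,\Lambda)$ are $h^*+u_n$.

Take $M=\sqrt2M_0$, with $M_0$ from Lemma 3.1. Writing $w_n=(x,-\int x)$, we have

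$$\int x\le\|w_n\|\le M\|x_0\|\le\operatorname*{ess\,inf}y_0.$$

Hence $h^*+w_n\in\Lambda$.

Let $H_0$ be the subspace of pairs whose second component is constant. It contains $K$, the range of $f$, and all $u_n$. On $H_0$, projection onto $K$ agrees with projection onto

$$K+H_0^\perp=\Big\{(x,y):x\ge0,\ \int(x+y)=0\Big\}.$$

This set contains $\Lambda-h^*$, which in turn contains $w_n$. Therefore

$$proj_\Lambda[h^*+u_n-\tau_nf(u_n)]=h^*+w_n.$$

Finally, $\Psi(h^*+u)=f(u)+(2,2)$. The vector $(2,2)$ is orthogonal to $\Lambda-\Lambda$, so it does not affect the projection. It also cancels in the other two lines of (1.2). By induction, the two runs have the same stepsizes and their iterates differ by $h^*$. Convergence in $L^p$ follows from Theorem 3.3(i). □

## REFERENCES

[1] Baillon, J.-B. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. *J. Funct. Anal.* **28** (1978), 369–376.

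[2] Bauschke, H. H.; Borwein, J. M. On the convergence of von Neumann's alternating projection algorithm for two sets. *Set-Valued Anal.* **1** (1993), 185–212.

[3] Bauschke, H. H.; Burke, J. V.; Deutsch, F. R.; Hundal, H. S.; Vanderwerff, J. D. A new proximal point iteration that converges weakly but not in norm. *Proc. Amer. Math. Soc.* **133** (2005), 1829–1835.

[4] Bauschke, H. H.; Matoušková, E.; Reich, S. Projection and proximal point methods: convergence results and counterexamples. *Nonlinear Anal.* **56** (2004), 715–738.

[5] Bauschke, H. H.; Tung, T. T. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829 (2026).

[6] Borwein, J. M.; Sims, B.; Tam, M. K. Norm convergence of realistic projection and reflection methods. *Optimization* **64** (2015), 161–178; arXiv:1312.7323.

[7] Boţ, R. I.; Csetnek, E. R.; Vuong, P. T. The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces. *European J. Oper. Res.* **287** (2020), 49–60.

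[8] Duvocelle, B.; Meier, D.; Staudigl, M.; Vuong, P. T. Strong convergence of forward-backward-forward methods for pseudo-monotone variational inequalities with applications to dynamic user equilibrium in traffic networks. arXiv:1908.07211 (2019).

[9] Genel, A.; Lindenstrauss, J. An example concerning fixed points. *Israel J. Math.* **22** (1975), 81–86.

[10] Güler, O. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.* **29** (1991), 403–419.

[11] Hundal, H. S. An alternating projection that does not converge in norm. *Nonlinear Anal.* **57** (2004), 35–61.

[12] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonom. i Mat. Metody* **12** (1976), 747–756.

[13] Lindley, D. V. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* **48** (1952), 277–289.

[14] Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **15** (2004), 229–251.

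[15] Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **14** (1976), 877–898.

[16] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[17] Vuong, P. T. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. *J. Optim. Theory Appl.* **176** (2018), 399–409.

[18] Yao, Y.; Shahzad, N.; Yao, J.-C. Convergence of Tseng-type self-adaptive algorithms for variational inequalities and fixed point problems. *Carpathian J. Math.* **37** (2021), 541–550.
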